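# ReLU Generative Networks of Logarithmic Depth That List Each Tree at a Given Edit Distance Exactly Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Known ReLU generative networks for the tree edit distance take an edit script as input and apply it to a given tree. One tree can arise from exponentially many scripts, and a script of length $d$ can produce a tree at a smaller distance. These networks therefore neither list nor sample uniformly the trees at a specified distance. We show that both tasks can be solved with polynomial size and with a depth that does not depend on the given tree.

Let $T$ be a rooted, ordered, and vertex-labeled tree with $n+1$ vertices and $m$ labels, and let $S_d$ be the set of trees at distance exactly $d$ from $T$. For every $\varepsilon\in(0,1]$, we construct a ReLU network of size $\mathrm{poly}(n,m,d,1/\varepsilon)$ and depth $\mathcal O(\log 2d)$ that outputs each tree of $S_d$ on exactly one of the indices below $(1+\varepsilon)|S_d|$, and reports failure on all other indices. A second network with the same bounds recovers the index from the tree. This gives exactly uniform generation with exponentially small failure probability. Both networks can be constructed in randomized polynomial time.

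The same method numbers the words of any context-free grammar, ambiguous or not, in polylogarithmic depth. We also determine the optimal depth when there are few input nodes, and prove that the two networks cannot both have constant depth unless $\mathrm{NC}^1\subseteq\mathrm{TC}^0$.

**Keywords:** Generative networks; ReLU function; tree edit distance; enumeration; uniform generation; Euler string; ambiguous grammars

## 1 Introduction

A generative network turns a simple input, such as an index or a sequence of random bits, into a structured object. For discrete data, one wants every output to be valid, every valid object to be reachable, and no object to be favored over the others. It is a basic question how large and how deep a network must be to meet these requirements.

Ghafoor and Akutsu studied this question for objects similar to a given string [1], ordered tree [2], or graph [3]. For a tree with $n+1$ vertices, they constructed a ReLU network of size $\mathcal O(n^3)$ and constant depth that applies an edit script to the Euler string of the tree. Every output is within tree edit distance $d$ of the given tree. However, different inputs can give the same tree, and duplicates are removed after generation. The distance can be smaller than $d$ when the three edit operations are combined, and an inserted vertex cannot be the parent of a later inserted vertex. Duplication is a serious obstacle: for a path with a single label, there are $\binom{n+d}{d}$ ways to place $d$ new vertices that all give the same longer path.

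Numbering a set without repetition is known as ranking and unranking. Goldberg and Sipser [4] ranked unambiguous context-free languages in polynomial time. Huynh [5] did so in $\mathrm{NC}^2$, and showed that ranking is #P-hard already for finitely ambiguous linear languages. For ambiguous descriptions, Gore et al. [6] gave a quasi-polynomial algorithm for approximate counting and sampling. Polynomial algorithms were found by Arenas et al. for word and tree automata [7, 8], and by Meel and de Colnet [9] for context-free grammars and decomposable circuits. Simpler and faster algorithms were recently given by Vatsa and Eiers [10] and by Sun and Meel [11]. These samplers are almost uniform, and they produce each word from many random seeds. Approximate counting can be turned into nearly optimal compression by arithmetic coding, as in Trevisan et al. [12]. That procedure determines a word letter by letter, and so it leads to networks of polynomial depth.

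In this paper, we obtain a numbering of nearly optimal range in small depth, in spite of ambiguity. Let $S_d$ be the set of trees at distance exactly $d$ from $T$, with no restriction on the insertions. We prove the following.

- A network of polynomial size and depth $\mathcal O(\log 2d)$ outputs each tree of $S_d$ on exactly one index. All these indices are below $(1+\varepsilon)|S_d|$, and every index below $(1-\varepsilon)|S_d|$ is used. The inverse map has the same size and depth bounds (Theorem 2).
- A network with these bounds generates the uniform distribution on $S_d$ exactly, conditioned on not failing, and it fails with exponentially small probability (Theorem 3).
- When the index is supplied through few input nodes, our depth is optimal up to a constant factor among networks of polynomial size (Theorem 4).
- The generator and its inverse cannot both have constant depth unless $\mathrm{NC}^1\subseteq\mathrm{TC}^0$ (Theorem 5).

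The first result follows from a general theorem on sets built by unions and products (Theorem 1). To our knowledge, no such numbering of polynomial size and polylogarithmic depth was known for ambiguous grammars or for edit distance neighborhoods.

The key idea is a code that does not record how a word was derived. The code of a word consists of the codes of its parts, followed by hash bits of the whole word. The decoder tries all derivation rules in parallel and prunes the candidates with the hash bits. Since every part is encoded by a substring of the input, only polynomially many subproblems occur. The main step is to prove that *every* code is shared by nearly the same, polynomially bounded, number of words.

We take from Meel and de Colnet [9] the use of first derivations and an injection argument (Lemma 2). Their analysis, like those in [10, 11], bounds the variance of a random sample. We need a bound for exponentially many codes at once, and obtain it by an induction over partial derivations in the spirit of Kim and Vu [13]. Recursive decoding by combining and pruning lists is familiar from group testing [14].

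The paper is organized as follows. Section 2 gives the preliminaries. Section 3 introduces the code and states the general theorem. Section 4 decomposes Euler strings. The networks for enumeration and uniform generation are discussed in Section 5, and the necessary depth in Section 6. Section 7 concludes. Proofs of the theorems are given in the Appendix.

## 2 Preliminaries

Logarithms have base 2, $[p]=\{1,\dots,p\}$, and the bracket $[P]$ of a statement $P$ is its truth value.

**Trees.** Trees are rooted and ordered, with labels from $\Sigma=[m]$. A substitution changes a label. A deletion replaces a non-root vertex by the sequence of its children, and an insertion is the inverse of a deletion. The distance $\mathrm{dist}(T,U)$ is the least number of operations that turn $T$ into $U$. As in [2], all trees have the same root label as the given tree $T$, which has $n$ edges. For $d\ge1$, let $S_d$ and $B_d$ be the sets of trees at distance exactly $d$ and at most $d$ from $T$, respectively.

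The Euler string $E(U)$ is obtained by a depth-first search. It writes the *inward* letter $a$ on entering a non-root vertex with label $a$, and the *outward* letter $a+m$ on leaving it. A word is *balanced* if each inward letter $a$ can be paired with a later letter $a+m$ so that all positions are paired and no two pairs cross. This pairing is unique. We call its pairs *vertices*, and the two positions of a vertex *mates*. The balanced words are exactly the Euler strings. We identify a tree of $B_d$ with its Euler string, padded with zeros to length $2(n+d)+1$.

**Networks.** Hidden nodes apply $\mathrm{ReLU}(y)=\max(y,0)$ to an affine function of the preceding layer, and the output layer is affine. The size is the number of nodes, and the depth is the number of hidden layers. Except in Theorem 4(a), weights are integers of polynomial bit length.

For an integer $y$, we have $[y\ge1]=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$. Hence AND, OR, comparison, parity, and lookup in a table of polynomial size have constant depth and polynomial size. So does selecting the $i$-th flagged string from a sequence of bit strings, by comparing $i$ with the prefix sums of the flags. Inside a network, letters are stored as bits.

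**Enumerators.** An *$\varepsilon$-enumerator* of a nonempty finite set $F$ of words consists of an integer $K\le(1+\varepsilon)|F|$ and two networks $G$ and $H$. The input of $G$ is an integer $x$, given by $\lceil\log K\rceil$ bits. On every such input, $G$ either outputs a word of $F$ or raises a failure flag. We require that:

1. each $w\in F$ is output for exactly one $x$, and this $x$ is smaller than $K$;
2. $G$ does not fail on any $x<(1-\varepsilon)|F|$;
3. for $w\in F$, the network $H$ outputs the bits of the $x$ with $G(x)=w$.

**Example 1.** Let $m=d=1$ and $E(T)=1,2$. There is one deletion and there are four insertions. They give only three trees: the empty string once, and each of $1,1,2,2$ and $1,2,1,2$ twice. An enumerator of $S_1$ gives each of the three trees one index.

**Programs.** We use the programs of [6, 9], in essentially the form given in [10]. Let $\Gamma$ be an alphabet with at least two letters. A word *on* a set $V\subseteq[p]$ is a map $V\to\Gamma$. Words on disjoint sets are combined by taking their union.

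A *program* is an acyclic system of *gates*. Each gate $q$ has a nonempty *scope* $V_q\subseteq[p]$ and a nonempty ordered list of *rules*. A rule is one of the following:

- a word on $V_q$, which generates itself and has no children;
- a tuple $(q_1,\dots,q_j)$ of children whose scopes partition $V_q$, which generates all combinations of words $u_i\in L_{q_i}$.

Here $L_q$ is the set of words generated by the rules of $q$. One gate with scope $[p]$ is the root. The *size* $s$ is the total number of rules, the *arity* is the largest number of children in a rule, and the *height* is the largest number of gates on a descending path.

The *first rule* of $u\in L_q$ is the first rule of $q$ that generates $u$. Following first rules recursively gives a tree $\mathcal D_q(u)$ of pairs $(q',u|_{V_{q'}})$, the *derivation* of $u$. Two gates of a derivation have intersecting scopes only if one is an ancestor of the other. In particular, no gate occurs twice.

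| Symbols | Explanations |
|---|---|
| $n,\ m,\ d$ | Number of edges of $T$, number of labels, and distance |
| $S_d,\ B_d$ | Trees at distance exactly $d$ and at most $d$ |
| $p,\ s,\ h$ | Word length, size, and height of a program |
| $V_q,\ L_q$ | Scope and language of the gate $q$ |
| $\ell_q,\ c_q,\ \xi_q$ | Code length, code, and hash function of $q$ |
| $G,\ H,\ K$ | Generator, inverse, and index range of an enumerator |

## 3 Identification of Words from Their Codes by ReLU Network

This section treats the following problem.

**Input:** A program, a subset $F$ of the language of its root, and $\varepsilon\in(0,1]$.

**Output:** An $\varepsilon$-enumerator of $F$.

We first need hash functions of constant depth. The construction below is a simple form of tabulation hashing (compare Siegel [15]).

**Lemma 1.** *Let $b,\gamma\ge1$ and $k\ge2$ be integers. In time $\mathrm{poly}(b,k,\gamma)$, one can choose a family of functions $\{0,1\}^b\to\{0,1\}^b$ that is $k$-wise independent with probability at least $1-2^{-\gamma}$. A member can be drawn in polynomial time, and is computed by a network of polynomial size and constant depth.*

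*Proof.* Choose $R=(b+1)k+\gamma$ independent random $\mathbb F_2$-linear maps $\pi_i:\{0,1\}^b\to\{0,1\}^{\lceil2\log k\rceil}$. Each is injective on a fixed set of at most $k$ keys with probability at least $1/2$. There are at most $2^{(b+1)k}$ such sets. So with probability at least $1-2^{-\gamma}$, every such set is mapped injectively by some $\pi_i$.

Fix the maps, and let $\xi(u)=\bigoplus_{i}A_i(\pi_i(u))$, where the $A_i$ are independent random tables with $b$-bit entries. Given at most $k$ keys, choose $\pi_i$ injective on them and condition on all tables except $A_i$. The hash values are then independent and uniform. Computing $\xi$ needs only parities and table lookups. ∎

Fix a program of size at most $s$, a number $\eta\in(0,1]$, and an integer $\gamma\ge1$. Put

$$b=p\lceil\log|\Gamma|\rceil,\qquad k=2\big\lceil b+(p+2)\log(s+1)+\gamma+4\big\rceil,\qquad N=\lceil32ks^2/\eta^2\rceil. \tag{1}$$

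Integers $\ell_q\ge0$ are *admissible* if, for every gate $q$,

$$\ell_q\ge\ell_{q_1}+\dots+\ell_{q_j}\quad\text{for every rule }(q_1,\dots,q_j)\text{ of }q, \tag{2}$$

$$\ell_q=0\quad\text{or}\quad 2^{\ell_q}\le|L_q|/N. \tag{3}$$

In particular, $\ell_q\le b$. For each gate $q$, independently draw a $k$-wise independent function $\xi_q$ from words on $V_q$ to $\{0,1\}^b$. If $u\in L_q$ has the first rule $(q_1,\dots,q_j)$, then its *code* is the string of $\ell_q$ bits

$$c_q(u)=c_{q_1}(u|_{V_{q_1}})\cdots c_{q_j}(u|_{V_{q_j}})\cdot\Big(\text{the first }\ell_q-\textstyle\sum_i\ell_{q_i}\text{ bits of }\xi_q(u)\Big). \tag{4}$$

For a rule without children, we take $j=0$. The last factor in (4) is called the *check block* of $q$.

**Example 2.** Let $q$ have the rules $(q_1,q_2)$ and $(q_3,q_4)$. Let $\ell_q=10$, and let the four children have lengths $4,3,1,5$. Under the first rule, bits 1–4 and 5–7 encode the parts, and bits 8–10 form the check block. Under the second rule, the corresponding ranges are 1, 2–6, and 7–10. The code does not say which reading is intended, so the decoder tries both.

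Fix a gate $\rho$. A *pin set* $\sigma$ is a set of pairs $(q,u)$ with $u\in L_q$ and with pairwise disjoint scopes. Let $V_\sigma$ be the union of these scopes, and put

$$L_\sigma=\{w\in L_\rho:\sigma\subseteq\mathcal D_\rho(w)\},\qquad \beta_\sigma=|L_\rho|\Big/\prod_{(q,u)\in\sigma}|L_q|.$$

**Lemma 2** (Meel and de Colnet [9])**.** *For every pin set, $|L_\sigma|\le\beta_\sigma$.*

*Proof.* Take $w\in L_\sigma$. For each $(q,u)\in\sigma$, replace the letters on $V_q$ by an arbitrary word of $L_q$. The result lies in $L_\rho$. It determines the replacement words, and it determines $w$ because the words $u$ are fixed. ∎

We use the following inequality of Bellare and Rompel [16, Lemma 2.3]. If $k\ge4$ is even and $Y$ is a sum of $k$-wise independent variables in $[0,1]$ with $\mathbb EY=\mu$, then for $A>0$,

$$\Pr[|Y-\mu|\ge A]\le8\big((k\mu+k^2)/A^2\big)^{k/2}. \tag{5}$$

The next lemma shows that all codes are used almost equally often.

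**Lemma 3.** *Fix admissible lengths, and a set $F_\rho\subseteq L_\rho$ for each gate $\rho$. With probability at least $1-2^{-\gamma}$, every gate $\rho$, every $X\in\{L_\rho,F_\rho\}$, and every $z\in\{0,1\}^{\ell_\rho}$ satisfy*

$$\Big|\,2^{\ell_\rho}\,\big|\{w\in X:c_\rho(w)=z\}\big|-|X|\,\Big|\le\eta|L_\rho|. \tag{6}$$

*Proof.* Number the gates $1,\dots,g$ with children before parents, where $g\le s$. Put $\delta=\eta/s$.

Consider $\rho$, $z$, and $w\in L_\rho$. The check blocks of the gates in $\mathcal D_\rho(w)$ partition the $\ell_\rho$ positions of the code. Their locations do not depend on the hash functions. Suppose that $q$ occurs in $\mathcal D_\rho(w)$ with a check block of length $a$. Let $e_q(w)=2^a$ if this block agrees with $z$ at its location, and $e_q(w)=0$ otherwise. If $q$ does not occur, let $e_q(w)=1$. Then $e_q(w)$ depends on the hash functions only through $\xi_q(w|_{V_q})$, and

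$$\mathbb E\,e_q(w)=1,\qquad \prod_q e_q(w)=2^{\ell_\rho}\,[c_\rho(w)=z].$$

For $0\le t\le g$ and a pin set $\sigma$ whose gates are all larger than $t$, define

$$\Phi_t(X,\sigma)=\sum_{w\in X\cap L_\sigma}\ \prod_{q\le t,\ V_q\cap V_\sigma=\emptyset}e_q(w).$$

Let $\mathcal E_t$ be the event that, for all $\rho,z,X$ and all such $\sigma$,

$$\big|\Phi_t(X,\sigma)-|X\cap L_\sigma|\big|\le t\delta\beta_\sigma. \tag{7}$$

This event depends only on $\xi_1,\dots,\xi_t$. By Lemma 2, it implies $\Phi_t(X,\sigma)\le2\beta_\sigma$. The event $\mathcal E_0$ always holds, and $\mathcal E_g$ with $\sigma=\emptyset$ gives (6).

Fix $\xi_1,\dots,\xi_{t-1}$ such that $\mathcal E_{t-1}$ holds. Fix $\rho,z,X$, and a pin set $\sigma$ whose gates are larger than $t$. If $\ell_t=0$ or $V_t\cap V_\sigma\ne\emptyset$, then $\Phi_t(X,\sigma)=\Phi_{t-1}(X,\sigma)$.

Otherwise, for $u\in L_t$, let $Y_u$ be the part of the sum $\Phi_t(X,\sigma)$ that comes from the words $w$ with $(t,u)\in\mathcal D_\rho(w)$. The variable $Y_u$ depends only on $\xi_t(u)$, so these variables are $k$-wise independent. Since $\mathbb E\,e_t(w)=1$,

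$$\Phi_t(X,\sigma)-\Phi_{t-1}(X,\sigma)=\sum_u(Y_u-\mathbb EY_u),\qquad \sum_u\mathbb EY_u\le\Phi_{t-1}(X,\sigma)\le2\beta_\sigma.$$

We next bound each $Y_u$. The set $\sigma'=\sigma\cup\{(t,u)\}$ is a pin set whose gates are larger than $t-1$. Let $w\in L_{\sigma'}$. The ancestors of $t$ are larger than $t$. Hence the gates $q\le t$ of $\mathcal D_\rho(w)$ whose scopes meet $V_t$ are exactly $t$ and its descendants. Their check blocks have total length $\ell_t$, so the product of their factors is at most $2^{\ell_t}$. The remaining factors are those of the term of $w$ in $\Phi_{t-1}(L_\rho,\sigma')$. By (3),

$$0\le Y_u\le2^{\ell_t}\,\Phi_{t-1}(L_\rho,\sigma')\le2^{\ell_t}\cdot\frac{2\beta_\sigma}{|L_t|}\le\frac{2\beta_\sigma}{N}.$$

Apply (5) to the variables $NY_u/(2\beta_\sigma)$, with $\mu\le N$ and $A=\delta N/2$. As $k\le N$, we get

$$\Pr\big[|\Phi_t(X,\sigma)-\Phi_{t-1}(X,\sigma)|\ge\delta\beta_\sigma\big]\le8\Big(\frac{8k}{\delta^2N}\Big)^{k/2}\le8\cdot2^{-k}.$$

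Outside this event, (7) holds at step $t$ for the chosen $\rho,z,X,\sigma$.

A pin set is specified by a word of length $p$ together with, for each position, the gate that covers it, if any. Thus there are at most $2s^2\,4^b(s+1)^p$ tuples $(t,\rho,z,X,\sigma)$. By (1), the probability that some $\mathcal E_t$ fails is at most $16s^2\,4^b(s+1)^p\,2^{-k}\le2^{-\gamma}$. ∎

The decoder must also recognize first rules. To do this quickly, it carries auxiliary data with each word. A *table system of depth $\Delta\ge1$* assigns to each $u\in L_q$ a bit string $\tau_q(u)$, whose length depends only on $q$. It also assigns to each rule of $q$ a network of depth at most $\Delta$. Given words of the children and their tables, this network outputs the table of the generated word $u$, and decides whether the rule is the first rule of $u$. For a rule without children, these outputs are constants.

Every program of height $h$ has a table system of depth $\mathcal O(h)$ and polynomial size. Indeed, one can use empty tables and evaluate the program on $u$ from the bottom up.

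**Theorem 1.** *Consider a program of size $s$, height $h$, and arity at most a constant $r$, with a table system of depth $\Delta$. Let $F$ be a subset of the root language $L$ with $|F|\ge\alpha|L|>0$. Suppose that a network of depth at most $\Delta$ decides membership in $F$ from a word of $L$ and its table. Let $\Lambda$ bound the description lengths of all the given networks.*

*Then for every $\varepsilon\in(0,1]$, the set $F$ has an $\varepsilon$-enumerator of depth $\mathcal O(h\Delta)$ and size $\mathrm{poly}(s,p,|\Gamma|,\Lambda,1/\alpha,1/\varepsilon)$. A randomized algorithm constructs it in time polynomial in the same parameters, with success probability at least $0.99$.*

**Corollary 1.** *Let a context-free grammar in Chomsky normal form generate at least one word of length $p\ge2$. The set of its words of length $p$ has an $\varepsilon$-enumerator of depth $\mathcal O(\log^2p)$, with size polynomial in $p$, $1/\varepsilon$, and the size of the grammar.*

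Proofs of Theorem 1 and Corollary 1 are given in the Appendix.

The slack $\varepsilon$ cannot be removed from Theorem 1 unless the polynomial hierarchy collapses. The models of a satisfiable DNF formula form the language of a program of polynomial size, and counting them is #P-hard. If $0$-enumerators of polynomial size always existed, one could find their number by guessing $(K,G,H)$ and checking conditions 1–3 with a universal quantifier. The collapse would follow from Toda's theorem [17].

## 4 Decomposition of Euler Strings

In this section, we construct a program for $B_d$ whose height is $\mathcal O(\log2d)$ and whose table system has constant depth. Let $p=2(n+d)+1$ and $\Gamma=\{0,\dots,2m\}$.

We first distribute the edit cost over the vertices of the output tree. Position $i$ of a word lies between the *gaps* $i-1$ and $i$. A nondecreasing map $\varphi$ from gaps to $\{0,\dots,2n\}$ assigns to position $i$ the interval $J_i=\{\varphi(i-1)+1,\dots,\varphi(i)\}$ of positions of $E(T)$.

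Let $v=(i,i')$ be a vertex of the word, with label $a$. Its *gain* is 2 if $T$ has a vertex with label $a$ whose inward position is in $J_i$ and whose outward position is in $J_{i'}$. The gain is 1 if $T$ has vertices in these positions, but only with other labels. Otherwise it is 0. Define

$$\kappa_\varphi(v)=|J_i|+|J_{i'}|+2-2\,\mathrm{gain}(v).$$

This is a nonnegative integer. It is zero only if $J_i$ and $J_{i'}$ are single positions of $E(T)$ carrying the two letters of $v$.

**Lemma 4.** *If $E(U)$ has length $\lambda\ge2$, then $2\,\mathrm{dist}(T,U)=\min_\varphi\sum_v\kappa_\varphi(v)$, where the minimum is over nondecreasing $\varphi$ with $\varphi(0)=0$ and $\varphi(\lambda)=2n$.*

*Proof.* A *mapping* is a one-to-one correspondence between some non-root vertices of $U$ and some non-root vertices of $T$ that preserves ancestry and left-to-right order. Equivalently, the induced map on positions of the Euler strings is increasing. By Tai's theorem [18], the distance is the minimum over mappings of $n+\lambda/2-2y_2-y_1$. Here $y_2$ and $y_1$ count the mapped pairs with equal and with different labels, respectively. On the other hand,

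$$\sum_v\kappa_\varphi(v)=2\Big(n+\lambda/2-\sum_v\mathrm{gain}(v)\Big).$$

Given $\varphi$, map each vertex of positive gain to a vertex of $T$ that witnesses this gain. The intervals $J_i$ are disjoint and ordered, so this is a mapping with $2y_2+y_1=\sum_v\mathrm{gain}(v)$.

Conversely, take a mapping. For $i<\lambda$, let $\varphi(i)$ be the image of the last mapped position that is at most $i$, or 0 if there is none. Let $\varphi(\lambda)=2n$. The image of each mapped position $i$ then lies in $J_i$, and so $\sum_v\mathrm{gain}(v)\ge2y_2+y_1$. ∎

A word on a set $V$ is balanced if it is balanced when read from left to right. A subset of $V$ is *closed* in such a word if it contains the mate of each of its positions. A partition of $V$ is *non-crossing* if there are no $i<j<i'<j'$ with $i,i'$ in one class and $j,j'$ in another.

**Lemma 5.** *Let $u$ be a balanced word on $V$, and let $V$ be partitioned into $c$ intervals of integers, called segments. Then $V$ has a non-crossing partition into at most $2c^2$ closed classes, each of one of the following forms:*

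*(i) an interval inside one segment;*

*(ii) a union of two intervals inside two different segments, which contains a vertex with one position in each.*

*Proof.* For segments $I<I'$, say that a vertex has *type* $(I,I')$ if its inward position is in $I$ and its outward position is in $I'$. The vertices of one type are nested. For each type that occurs, let $(i,i')$ be the outermost and $(j,j')$ the innermost vertex of that type. Form the class $C=\{i,\dots,j\}\cup\{j',\dots,i'\}$.

A vertex with a position in $C$ is equal to or inside $(i,i')$, and it is not strictly inside $(j,j')$. If it equals or encloses $(j,j')$, it has one position in each interval of $C$. Otherwise both its positions lie in the same interval of $C$. Thus $C$ is closed, and every vertex of $C$ that joins two segments has type $(I,I')$.

If intervals of two such classes overlapped, then an endpoint of one would lie in the other. This endpoint belongs to a vertex of the wrong type, which is impossible. So these classes are disjoint. Two of them cannot cross, because their outermost vertices would then cross.

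Divide the remaining positions into maximal intervals inside segments. A remaining vertex has both positions in one segment. It cannot enclose a position of a class $C$. Otherwise it would enclose a whole interval of $C$, and hence a position whose mate lies in another segment. Therefore each remaining interval is closed, and being an interval it crosses no class.

There are at most $\binom c2$ classes of form (ii) and at most $c+2\binom c2$ of form (i). ∎

**Example 3.** Take the word $3,2,7,2,4,9,7,4,9,8$ from [2], where $m=5$. Its vertices are $(1,10)$, $(2,3)$, $(4,7)$, $(5,6)$, and $(8,9)$. For the segments $\{1,\dots,4\}$, $\{5,6,7\}$, and $\{8,9,10\}$, the classes of form (ii) are $\{1,10\}$ and $\{4,7\}$. The classes of form (i) are $\{2,3\}$, $\{5,6\}$, and $\{8,9\}$.

Let $V\subseteq[p]$ be a nonempty union of at most two intervals. Let $\partial V$ be the set of gaps adjacent to exactly one position of $V$. A *frame* is a pair $f=(V,\psi)$, where $\psi:\partial V\to\{0,\dots,2n\}$ is nondecreasing. There are at most $(p+1)^4(2n+1)^4$ frames. For a balanced word $u$ on $V$, define

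$$\mathrm{cost}_f(u)=\min_\varphi\sum_{v}\kappa_\varphi(v),$$

where $\varphi$ ranges over the nondecreasing extensions of $\psi$ to all gaps adjacent to $V$.

Frames $f_i=(V_i,\psi_i)$, $i\in[j]$, form a *split* of $f$ if the sets $V_i$ form a non-crossing partition of $V$, and the maps $\psi,\psi_1,\dots,\psi_j$ agree wherever two of them are defined.

**Lemma 6.** *(a) Let $f_1,\dots,f_j$ be a split of $f$, and let $u_i$ be balanced on $V_i$. Then their combination $u$ is balanced, every $V_i$ is closed in $u$, and $\mathrm{cost}_f(u)\le\sum_i\mathrm{cost}_{f_i}(u_i)$.*

*(b) Let $\varphi$ attain $\mathrm{cost}_f(u)$, and let $V_1,\dots,V_j$ be a partition given by Lemma 5. Restricting $\varphi$ to the sets $\partial V_i$ gives a split of $f$, and $\mathrm{cost}_{f_i}(u|_{V_i})$ is at most the sum of $\kappa_\varphi(v)$ over the vertices in $V_i$.*

*Proof.* For (a), the union of the pairings has no crossing, so it is the pairing of $u$. Choose an optimal extension for each $u_i$. A gap adjacent to two classes lies in both boundaries, so these extensions combine to a map $\varphi$ that extends $\psi$. The map does not decrease across any position of $V$. It does not decrease between the two intervals of $V$, because $\psi$ is nondecreasing. Finally, the costs of the vertices add up.

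For (b), restrict $\varphi$ to the gaps adjacent to $V_i$. ∎

**Proposition 1.** *In time $\mathrm{poly}(n,m,d)$, one can construct a program for $B_d$ of constant arity and height $\mathcal O(\log2d)$, together with a table system of constant depth. The table at the root is a single bit that indicates membership in $S_d$.*

*Proof.* Put $r=2\cdot14^2$.

*Step 1. Gates and rules.* For each frame $f=(V,\psi)$ and each integer $0\le k\le2d$, introduce a gate $(f,k)$. Its intended language is the set of balanced words $u$ on $V$ with $\mathrm{cost}_f(u)\le k$.

If $|V|=2$, there are at most $m$ such words. If $k=0$, then $\varphi$ must increase by one at each position, and the only candidate is the corresponding part of $E(T)$. In both cases, we list the words as rules.

For every other gate, the rules are all tuples $((f_1,k_1),\dots,(f_j,k_j))$ such that:

- $f_1,\dots,f_j$ is a split of $f$ with $j\le r$;
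- $k_1+\dots+k_j\le k$;
- for each $i$, either $|V_i|=2$ or $k_i\le k/2$.

The height is $\mathcal O(\log2d)$, and the number of rules is polynomial. Working upwards, we discard gates without rules and the rules that use them.

*Step 2. Correctness.* We use induction along the program. By Lemma 6(a), the rules generate only intended words.

Conversely, let $\mathrm{cost}_f(u)\le k$, with optimal extension $\varphi$. Place the weight $\kappa_\varphi(v)$ on the inward position of each vertex $v$. Scan $V$ from left to right, and select the current position whenever the weight accumulated since the last selection exceeds $k/4$. At most three positions are selected.

Make each selected position and each of their mates a segment of its own. The rest of $V$ consists of at most eight intervals, each of weight at most $k/4$. Apply Lemma 5 to these at most 14 segments. A class that contains a selected position consists of this position and its mate. Every other class lies in at most two segments of weight at most $k/4$. By Lemma 6(b), the class weights serve as the numbers $k_i$ of a rule that generates $u$.

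*Step 3. Tables.* The table of a word $u$ on $V$ has one bit for every pair $(f',k')$, where $f'=(V',\psi')$ is a frame and $0\le k'\le2d$. This bit is set if and only if $V'\subseteq V$ is closed in $u$ and $\mathrm{cost}_{f'}(u|_{V'})\le k'$. The tables of explicitly listed words can be computed in polynomial time by evaluating the program.

Let $u$ be combined by a rule from words on $V_1,\dots,V_j$. We claim that the bit $(f',k')$ of $u$ is set if and only if the following holds. There are a split $f'_1,\dots,f'_e$ of $f'$ with $e\le2(4r)^2$, and nonnegative integers $k'_i$ with $\sum_ik'_i\le k'$, such that each bit $(f'_i,k'_i)$ is set in the table of some child.

Sufficiency follows from Lemma 6(a). For necessity, apply Lemma 5 to $u|_{V'}$. As segments, use the at most $4r$ nonempty intersections of an interval of $V'$ with an interval of one of $V_1,\dots,V_j$. These sets $V_1,\dots,V_j$ are closed in $u$. So each class, including each class of form (ii), lies inside one of them. Lemma 6(b) now gives the required split and the numbers $k'_i$.

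Thus each bit of the new table is a Boolean formula of constant depth and polynomial size in the tables of the children. Moreover, a rule $((f_i,k_i))_i$ of the same gate generates $u$ if and only if all bits $(f_i,k_i)$ of $u$ are set. Hence first rules are also recognized in constant depth.

*Step 4. The root.* For even $\lambda$ with $2\le\lambda<p$, let $f_\lambda$ be the frame on $[\lambda]$ with $\psi(0)=0$ and $\psi(\lambda)=2n$. If the gate $(f_\lambda,2d)$ was not discarded, give the root a rule that combines it with a gate for the all-zero word on $\{\lambda+1,\dots,p\}$. If $n\le d$, also add the all-zero word on $[p]$ as a rule.

These rules generate disjoint sets, and by Lemma 4 their union is $B_d$. A word from the rule for $\lambda$ lies in $S_d$ exactly when its bit $(f_\lambda,2d-2)$ is not set. The all-zero word lies in $S_d$ exactly when $n=d$. ∎

The last lemma shows that the trees at distance exactly $d$ form a sufficiently large part of $B_d$.

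**Lemma 7.** *We have $|S_d|\ge|B_d|/(2d+1)$.*

*Proof.* For $U\in B_d$, let $U_j$ be obtained by appending $j$ leaves with label 1 as the last children of the root. Each step changes the distance from $T$ by at most one. The tree $U_{2d}$ has at least $n+d$ edges, so its distance is at least $d$. Hence $U_j\in S_d$ for some $0\le j\le2d$. The pair $(U_j,j)$ determines $U$. ∎

## 5 TN$_d$, TU$_d$-generative ReLU

We define a *TN$_d$-generative ReLU* (N for numbering) with slack $\varepsilon$ to be an $\varepsilon$-enumerator of $S_d$. Running its generator on $0,1,\dots,K-1$ lists $S_d$ without duplicates. There are at most $\varepsilon|S_d|$ failures, and none occurs among the first $(1-\varepsilon)|S_d|$ inputs. Each input can be processed independently of the others. Our main result establishes the existence of such networks.

**Theorem 2.** *For every rooted ordered tree $T$ with $n+1$ vertices and labels from $[m]$, every $d\ge1$, and every $\varepsilon\in(0,1]$, there exists a TN$_d$-generative ReLU with slack $\varepsilon$, size $\mathrm{poly}(n,m,d,1/\varepsilon)$, and depth $\mathcal O(\log2d)$. It can be constructed in randomized polynomial time with success probability at least $0.99$. The same statements hold for $B_d$ in place of $S_d$.*

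The generator reads at most $\lceil\log|S_d|\rceil+1$ bits. Any generator with binary inputs that reaches all of $S_d$ needs at least $\lceil\log|S_d|\rceil$ bits.

We define a *TU$_d$-generative ReLU* (U for uniform) to be a network that reads independent fair bits and either fails or outputs a tree of $S_d$, with all trees of $S_d$ having exactly the same probability.

**Theorem 3.** *For $T$ and $d$ as in Theorem 2 and every integer $\gamma\ge1$, there exists a TU$_d$-generative ReLU with failure probability at most $2^{-\gamma}$, size $\mathrm{poly}(n,m,d,\gamma)$, and depth $\mathcal O(\log2d)$.*

Replacing failure by a fixed tree of $S_d$ gives a network whose outputs all have distance exactly $d$, and whose distribution is within total variation distance $2^{-\gamma}$ of uniform. Proofs of Theorems 2 and 3 are given in the Appendix.

## 6 Depth of Generative ReLU Networks

The networks in [2] receive $\mathcal O(d)$ numbers as input. It is therefore natural to ask how the depth depends on the number $a$ of input nodes. Put $\nu=n+m+d$. The lower bound below uses the standard count of linear regions [19].

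**Theorem 4.** *Let $1\le a\le d$.*

*(a) Suppose that a ReLU network with $a$ real inputs, size $W$, depth $D$, and arbitrary real weights outputs every tree of $S_d$ on some input. Then*

$$D\ge\frac{\log|S_d|-a\log(2m+1)}{a\log(W+1)}.$$

*(b) The generator in Theorem 2 can instead receive its index as $a$ integers, each holding one block of the bits. Its size remains polynomial, and its depth is*

$$\mathcal O\Big(\frac{\log|S_d|}{a\log\nu}+\log2d\Big).$$

*In particular, if $\log|S_d|\ge4a\log\nu\log2d$, then the optimal depth at polynomial size is $\Theta\big(\log|S_d|/(a\log\nu)\big)$.*

Appending any forest with $d$ vertices to the root gives a tree of $S_d$, so $|S_d|\ge2^{d-1}$. Hence the depth for a single input node is optimal whenever $d$ exceeds a constant times $\log^2\nu$. In this range, avoiding duplicates and fixing the distance exactly cost only a constant factor in depth. At the other extreme, $|S_d|\le\nu^{\mathcal O(d)}$, so $d$ input nodes suffice for depth $\mathcal O(\log2d)$.

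The next theorem gives evidence that the depth in Theorem 2 must grow. Circuit classes are non-uniform here.

**Theorem 5.** *Suppose that for all $T$ and $d$ there is a TN$_d$-generative ReLU with slack 1 and polynomial size in which both $G$ and $H$ have depth bounded by an absolute constant. Then $\mathrm{NC}^1\subseteq\mathrm{TC}^0$.*

Proofs of Theorems 4 and 5 are given in the Appendix.

## 7 Conclusion

We proved that the trees at a specified edit distance from a given tree can be listed without repetition, and generated uniformly, by ReLU networks of polynomial size and depth $\mathcal O(\log2d)$. The index range exceeds the number of trees by a factor of only $1+\varepsilon$, and the numbering can be inverted in the same depth. The construction combines a decomposition of Euler strings that halves the edit cost with a hash code whose values are all used almost equally often. The code applies to any program of constant arity, including those of ambiguous context-free grammars.

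These results are theoretical. The exponent in our size bound is a very large absolute constant, and we have not implemented the networks. Reducing the size towards the cubic bound of [2] is a natural next step. Theorem 5 concerns the generator together with its inverse, and it does not decide whether the generator alone, or a uniform sampler, can have constant depth.

## 8 Appendix

### Proofs

**Proof of Theorem 1.** Put $\theta=\varepsilon/5$, $\eta=\alpha\theta$, and $\gamma=\lceil\log(400s)\rceil$. Define $b,k,N$ by (1), and choose a hash family by Lemma 1.

For Steps 1–3, suppose that we have admissible lengths that also satisfy

$$|L_q|\le4N\cdot2^{\ell_q}\quad\text{for every gate }q. \tag{8}$$

Step 4 shows how to find them. Draw the hash functions, and assume the conclusion of Lemma 3, with $F$ as the chosen subset at the root. By (6) and (8), at most $8N$ words of any gate share a code. Let $\ell$ be the code length of the root.

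*Step 1. Decode a string $z\in\{0,1\}^\ell$.* For each gate $q$ below or equal to the root, and each offset $0\le o\le\ell-\ell_q$, the network computes

$$\mathrm{List}(q,o)=\{u\in L_q:c_q(u)=z_{o+1}\cdots z_{o+\ell_q}\}.$$

The list is stored in $8N$ slots, each containing an occupancy flag, a word, and its table.

For a rule $(q_1,\dots,q_j)$ of $q$, put $o_i=o+\ell_{q_1}+\dots+\ell_{q_{i-1}}$. For every choice of one slot from each $\mathrm{List}(q_i,o_i)$, combine the words into a candidate $u$ and run the network of the rule. A rule without children gives one candidate. All outputs are passed through $[\,\cdot\ge1]$, so they are bits even if a slot is unoccupied. Keep the candidate if and only if:

- all chosen slots are occupied;
- the rule is the first rule of $u$;
- the last $\ell_q-\sum_i\ell_{q_i}$ bits of $z_{o+1}\cdots z_{o+\ell_q}$ form a prefix of $\xi_q(u)$.

By (4), the kept candidates are exactly the words of $\mathrm{List}(q,o)$, each occurring once. Move them, in a fixed order of the candidates, to the first slots of the list.

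There are at most $s(b+1)$ lists, each with at most $s(8N)^r$ candidates. Lists whose gates have the same height are computed in parallel in $\mathcal O(\Delta)$ layers. The total size is polynomial, and the depth is $\mathcal O(h\Delta)$.

*Step 2. Construct $G$.* Write the input as $x=i\,2^\ell+z$ with $0\le z<2^\ell$, and identify $z$ with its $\ell$ bits. Decode $z$, and let $M_z$ be the number of words of $F$ in the root list. If $i<M_z$, output the $(i+1)$-th of these words. Otherwise, fail. Every word of $F$ has one code and one rank in its list, so it is output for exactly one pair $(i,z)$.

By (6) and $\eta|L|\le\theta|F|$, every $z$ satisfies

$$(1-\theta)|F|\le2^\ell M_z\le(1+\theta)|F|.$$

Put $K=2^\ell\lfloor(1+3\theta)M_0\rfloor$. Since $(1+\theta)/(1-\theta)\le1+3\theta$, we have $2^\ell M_z\le K$ for all $z$. Hence every successful input is smaller than $K$. Also,

$$K\le(1+3\theta)(1+\theta)|F|\le(1+\varepsilon)|F|.$$

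Finally, if $x<(1-\varepsilon)|F|$, then $i\,2^\ell<2^\ell M_z$, and so $G$ does not fail.

*Step 3. Construct $H$.* Given $w\in F$, proceed from the bottom of the program. For each gate $q$, decide whether $w|_{V_q}\in L_q$. If so, select its first rule and compute its code by (4). This takes a constant number of layers per height, and yields the code $z$ of $w$.

Now run Step 1 on $z$. Count the words of $F$ that precede $w$ in the root list, and output this number $i$ in binary together with $z$.

*Step 4. Find the lengths.* Process the gates with children before parents. Suppose that (2), (3), and (8) hold below $q$. Let $\ell^0$ be the maximum of $\sum_i\ell_{q_i}$ over the rules of $q$.

The provisional length $\ell^0$ is admissible. Indeed, if $\ell^0>0$, then some child in a maximizing rule has positive length, and therefore

$$2^{\ell^0}\le\frac1N\prod_i|L_{q_i}|\le\frac{|L_q|}N.$$

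Draw fresh hash functions for $q$ and the gates below it. Using the length $\ell^0$ at $q$, compute the number $M$ of words of $L_q$ with the all-zero code, by the procedure of Step 1. We put no bound on the list of $q$ itself. If (6) holds, the lists below $q$ have at most $8N$ words, so this takes polynomial time. We abort if one of them is larger.

Since $\eta\le1/3$, inequality (6) shows that $Z=\frac34\,2^{\ell^0}M$ lies between $|L_q|/2$ and $|L_q|$. Set

$$\ell_q=\max\big(\ell^0,\lfloor\log(Z/N)\rfloor\big).$$

Then (2) and (3) hold at $q$. So does (8), because $2^{\ell_q}>Z/(2N)\ge|L_q|/(4N)$.

After all lengths are fixed, draw the final hash functions, and compute $M_0$ and $K$. The construction uses Lemma 1 once and Lemma 3 at most $s+1$ times. Its failure probability is therefore at most $(s+2)2^{-\gamma}<0.01$. ∎

**Proof of Corollary 1.** We use the standard balancing of parse trees [20]. There are two kinds of gates:

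- For a nonterminal $A$ and an interval $I$, the gate $(A,I)$ contains the words on $I$ derived from $A$.
- For nonterminals $A,B$ and nonempty intervals $J\subsetneq I$, the gate $(A,I,B,J)$ contains the words $xy$ on $I\setminus J$ with $A\Rightarrow^*xBy$. Here $x$ lies to the left of $J$ and $y$ to its right.

Gates of the first kind with $|I|=1$ are given by explicit words. For $|I|\ge2$, take a lowest vertex of a parse tree whose yield has more than $|I|/2$ letters. The context above this vertex and the subtrees at its two children each contain at most $|I|/2$ letters.

For a gate of the second kind, put $\lambda=|I\setminus J|$. Descend towards $B$ until the first vertex $v$ that has at most $\lambda/2$ letters of $xy$ below it. The word splits into the context above the parent of $v$, the context from $v$ to $B$, and the subtree at the sibling of $v$. The two contexts have at most $\lambda/2$ letters each. The subtree belongs to a gate of the first kind with at most $\lambda$ letters.

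As rules, take all triples of these shapes and sizes that are joined by a binary production of the grammar. A context without letters has equal nonterminals at its two ends and is omitted. Discard gates with empty languages.

The resulting program has polynomial size and arity three. Scopes are halved at least every two levels, so its height is $\mathcal O(\log p)$. Apply Theorem 1 with empty tables, $\Delta=\mathcal O(\log p)$, and $F=L$. ∎

**Proof of Theorem 2.** Apply Theorem 1 to the program of Proposition 1. Its arity and $\Delta$ are absolute constants, and $h=\mathcal O(\log2d)$. For $F=S_d$, membership is read from the root table, and Lemma 7 allows $\alpha=1/(2d+1)$. For $F=B_d$, take $\alpha=1$. ∎

**Proof of Theorem 3.** Take the generator of Theorem 2 with $\varepsilon=1$. It has $2^{\lceil\log K\rceil}<4|S_d|$ inputs, and each tree of $S_d$ comes from exactly one of them. On fair bits, it thus succeeds with probability greater than $1/4$, and its output is uniform conditioned on success.

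Run $3\gamma$ independent copies in parallel, and select the first successful output. This adds constant depth and preserves exact uniformity. The failure probability is at most $(3/4)^{3\gamma}\le2^{-\gamma}$. ∎

**Proof of Theorem 4.** (a) Fix which nodes have positive pre-activation in the layers before a given layer. The pre-activations of that layer are then at most $W$ affine functions of $a$ variables. They have at most $\sum_{j\le a}\binom Wj\le(W+1)^a$ patterns of positive values. The whole network therefore has at most $(W+1)^{aD}$ activation patterns.

For each pattern, the outputs lie in an affine subspace of dimension at most $a$. Such a subspace projects injectively onto some set of at most $a$ coordinates. It thus contains at most $(2m+1)^a$ points of $\{0,\dots,2m\}^p$. Hence $|S_d|\le(2m+1)^a(W+1)^{aD}$.

(b) Cut the index into $a$ blocks of at most $\lceil\lceil\log K\rceil/a\rceil$ bits. Put $e=\lceil\log\nu\rceil$. For an integer $y$ with $B\ge e$ bits, one layer computes all values $[y\ge j2^{B-e}]$ for $0\le j<2^e$. The top $e$ bits of $y$ are linear combinations of these values. Subtract their contribution from $y$ and repeat, using fewer bits in the last round if necessary.

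This recovers all bits of all blocks in polynomial size and depth $\mathcal O(1+\log K/(a\log\nu))$. Then apply $G$, and use $K\le2|S_d|$.

For the last assertion, note that $\log(2m+1)\le2\log\nu$. Under the stated hypothesis, the numerator in (a) is at least $\frac12\log|S_d|$, and the first term in (b) dominates the second. For polynomial $W$, we have $\log(W+1)=\mathcal O(\log\nu)$, so the bounds match. ∎

**Proof of Theorem 5.** We use a simple form of the known simulation of formulas by common subsequences (compare [21]). Every function in $\mathrm{NC}^1$ has a formula of polynomial size that is a complete binary tree of depth $2e$, with alternating levels of AND and OR gates and with literals at its $n=4^e$ leaves.

Name the leaves $1,\dots,n$ from left to right, and let $X=1,2,\dots,n$. Given an assignment, swap the two children of every OR gate and list the leaves from left to right. Replace the name of each false leaf by the junk letter $n+1$, and call the resulting string $Y$.

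The common subsequences of $X$ and $Y$ are exactly the sets of true leaves in which no two leaves have an OR gate as their lowest common ancestor. The maximum size $\lambda$ of such a set is computed by taking sums at AND gates and maxima at OR gates. By induction on the formula, $\lambda\le2^e$, with equality if and only if the formula is true.

Insert $n$ junk letters before each letter of $Y$ and after the last one, obtaining a string $Y'$ of length $n^2+2n$. Let $T$ and $U$ consist of a root whose children are leaves spelling $X$ and $Y'$, respectively. We claim that

$$\mathrm{dist}(T,U)=|Y'|-\lambda.$$

In any mapping, the pairs with equal labels form a common subsequence, and every other leaf of $U$ costs one operation. This gives the lower bound. For the upper bound, map a longest common subsequence, and map all other leaves of $T$ in order to inserted junk letters.

Put $d=|Y'|-2^e$. The tree $T$ and the number $d$ do not depend on the assignment, and the formula is true if and only if $U\in S_d$. Apply $H$ to the padded string $E(U)$, pass its outputs through $[\,\cdot\ge1]$, and apply $G$. The result is $U$ without failure if and only if $U\in S_d$, because $G$ outputs no other trees.

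Each letter of $E(U)$ depends on at most one literal. A layer with integer weights of polynomial bit length is computed by multiplication, iterated addition, and comparison, all of which are in $\mathrm{TC}^0$ [22]. If $G$ and $H$ have constant depth and polynomial size, the formula is therefore computed in $\mathrm{TC}^0$. ∎
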